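\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{observation}{Observation}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\DT}{D_{\mathrm{TPIR}}}

\title{Private Information Retrieval with Eavesdroppers:\\
The Exact Download--Randomness--Leakage Tradeoff\\ of Linear Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private information retrieval with colluding servers and an eavesdropper (ETPIR), a user fetches one of $K$ messages replicated at $N$ servers, hides its index from any $T<N$ servers, and is overheard on the links to any $E<N$ servers. Wang, Sun and Skoglund found the capacity under perfect secrecy, and showed that perfect secrecy is impossible when the randomness shared by the servers is below a threshold. We study the whole range below that threshold, allowing the eavesdropper to learn $\ell$ symbols per message symbol. For all $K,N,T,E$, we determine the triples of download $D$, common randomness $\rho$ and leakage $\ell$ that linear schemes can attain. They are the nonnegative triples with $D\ge D^*(\ell)$ and $\rho\ge\frac EN D^*(\ell)-\ell$, for an explicit piecewise linear function $D^*$. The capacity theorem of Wang, Sun and Skoglund is the case $\ell=0$.

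When $E<T$, the function $D^*$ has $K$ decreasing segments, and when $E\ge T$ it has at most two. The region is optimal among all schemes, linear or not, when $E\ge T$ or $K\le2$. When $E<T$ and $K\ge3$, we prove this on the first and last segments. Whether nonlinear schemes can improve the other $K-2$ segments remains open.
\end{abstract}

\section{Introduction}

Private information retrieval (PIR) lets a user obtain one of $K$ messages from $N$ replicated servers while keeping the choice secret. For long messages the relevant cost is the download, and the capacity is the best ratio of message length to download. Sun and Jafar determined the capacity for non-colluding servers~\cite{SJ17}. Three later lines of work concern us here: collusion, eavesdropping, and leakage.

For collusion, suppose that any $T$ servers may pool their queries (TPIR). The least download per message symbol is then~\cite{SJ18}
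\begin{equation}
\DT=1+\frac TN+\cdots+\Big(\frac TN\Big)^{K-1}.
\end{equation}
The optimal scheme has $K$ layers, and each symbol in layer $j$ is a sum involving $j$ messages.

For eavesdropping, suppose in addition that the queries and answers of any $E$ servers must reveal nothing about the messages (ETPIR). Wang, Sun and Skoglund~\cite{WSS} proved that
\begin{equation}\label{eq:WSS}
C_{\mathrm{ETPIR}}=
\begin{cases}
\big(1-\frac EN\big)\Big(\sum_{m=0}^{K-1}\big(\frac{T-E}{N-E}\big)^m\Big)^{-1},&E<T,\\[2pt]
1-\frac EN,&E\ge T,
\end{cases}
\end{equation}
provided that the servers share at least $\frac EN C_{\mathrm{ETPIR}}^{-1}$ random symbols per message symbol. With less randomness the task is infeasible. Perfect secrecy has also been studied for symmetric PIR~\cite{WS17}, for symmetric PIR with general collusion and eavesdropping patterns~\cite{CLK}, and for an eavesdropper who sees a fraction of every answer~\cite{BU}.

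For leakage, Guo, Zhou and Tian~\cite{GZT} quantify what the \emph{user} learns about undesired messages. Samy, Attia, Tandon and Lazos~\cite{SATL} treat this together with what the \emph{servers} learn about the index. We are not aware of a corresponding result for leakage to the eavesdropper in ETPIR, in the spirit of Wyner's rate--equivocation region~\cite{Wyner}. In particular, \eqref{eq:WSS} does not say how much secrecy survives when the servers are short of randomness, or what the download is in that case.

Our main contribution is the tradeoff between download, common randomness and leakage to the eavesdropper. We find it exactly for linear schemes, for all $K$ and all $E,T<N$. We find it exactly for arbitrary schemes when $E\ge T$ or $K\le2$, and on an interval at each end of the leakage range otherwise. When $E<T$, the optimal linear schemes send the first $s$ layers in the clear, mask the remaining layers, and adjust the layer sizes to match.

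Our schemes build on the layers of~\cite{SJ18} and the coded noise of~\cite{WSS}, and our entropy bounds extend the recursions of those papers. The main new ingredient is the converse for linear schemes. A general linear scheme has no layers, so we create a substitute for them, namely the degrees of the solutions of a polynomial interpolation problem. Converses for linear PIR have been proved before, for coded storage, under a full support-rank hypothesis~\cite{HFLH,SZ}. Our argument needs no hypothesis beyond linearity of the answers.

\subsection{Notations}
We write $[m:n]=\{m,\dots,n\}$ and $X_{\cN}=(X_n)_{n\in\cN}$. Also $(a)^+=\max(a,0)$. Entropies are in base $q$. The letters $\cE$ and $\cT$ always denote sets of $E$ and $T$ servers. For a vector space $R$, the polynomials in $z$ with coefficients in $R$ form the space $R[z]$. We put $t=T/N$ and $\alpha=\frac{N-T}{T}$. When $E<T$, we also put
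\[
r=\frac{T-E}{N-E},\qquad \beta=\frac{N-T}{T-E}.
\]
Thus $1+\alpha=1/t$ and $1+\beta=1/r$.

\section{Problem Setup}

Let $K\ge1$, $1\le T<N$ and $1\le E<N$. The model is that of~\cite{WSS}, with perfect secrecy replaced by a leakage cost.

Every server stores $W=(W_1,\dots,W_K)$, where the messages are independent and uniform on $\F_q^L$. The servers also share a random variable $S$, called the key, which is independent of $W$. To retrieve $W_k$, the user draws queries $Q^{[k]}=(Q^{[k]}_1,\dots,Q^{[k]}_N)$ independently of $(W,S)$. Server $n$ returns $A^{[k]}_n$, a fixed function of $(Q^{[k]}_n,W,S)$. We require
\begin{equation}
\text{[$T$-privacy]}\qquad\text{for every $\cT$, the law of $Q^{[k]}_{\cT}$ does not depend on $k$.}
\end{equation}
The user estimates $W_k$ from all queries and answers. Let $P_e$ be the error probability, maximized over $k$. The download, randomness and leakage of a scheme are
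\begin{equation}\label{eq:costs}
D=\max_k\frac1L\sum_{n=1}^N H(A^{[k]}_n\mid Q^{[k]}_n),\qquad
\rho=\frac{H(S)}L,\qquad
\ell=\max_{k,\cE}\frac1L I(W;A^{[k]}_{\cE},Q^{[k]}_{\cE}).
\end{equation}
The rate is $1/D$. In our constructions we bound the download by counting symbols, so the results are the same if $H(A^{[k]}_n)$ is used in \eqref{eq:costs}, as in~\cite{WSS}.

A triple $(D,\rho,\ell)$ is \emph{achievable} if there is a sequence of schemes with $L\to\infty$ and $P_e\to0$ whose three costs have upper limits at most $D$, $\rho$ and $\ell$. Let $\cC$ be the set of achievable triples.

A scheme is \emph{linear} if $S$ is a uniform vector over $\F_q$ and
\begin{equation}\label{eq:linear}
A_n=\sum_{k=1}^K\bB_{n,k}W_k+\bC_nS,
\end{equation}
where the matrices, including their number of rows, are determined by the query to server $n$. The query distribution and the decoder are arbitrary. Let $\cC_{\mathrm{lin}}\subseteq\cC$ be the set of triples achievable by linear schemes.

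\section{Main Result}

We first define the corner points. Suppose that $E<T$. For $s,j\in[0:K]$, let
\begin{equation}\label{eq:x}
x^{(s)}_j=\alpha^{\min(j,s)}\beta^{(j-s)^+},\qquad
Z_s=\sum_{j=0}^K\binom Kj x^{(s)}_j,\qquad
\Lambda_s=\sum_{j=1}^s\binom Kj\alpha^j .
\end{equation}
The corners are
\begin{equation}\label{eq:corners}
(\ell_s,D_s)=\left(\frac{E}{N-T}\cdot\frac{\Lambda_s}{Z_s},\ \ \frac{N}{N-T}\Big(1-\frac1{Z_s}\Big)\right),\qquad s\in[0:K].
\end{equation}
Since $\alpha<\beta$, we have $0=\ell_0<\dots<\ell_K$ and $D_0>\dots>D_K$. When $E\ge T$, the corners are instead
\begin{equation}\label{eq:corners2}
\Big(0,\ \frac N{N-E}\Big),\qquad
\Big(\frac{E-T}{N-T},\ \frac N{N-T}\Big),\qquad
\Big(\frac EN\DT,\ \DT\Big).
\end{equation}
In both cases, let $D^*(\ell)$ be linear between consecutive corners and constant after the last one. Define
\begin{equation}
\cC^*=\Big\{(D,\rho,\ell)\in\mathbb{R}_{\ge0}^3:\ D\ge D^*(\ell),\ \ \rho\ge\frac END^*(\ell)-\ell\Big\}.
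\end{equation}

\begin{theorem}\label{thm:main}
Let $K\ge1$ and $1\le E,T<N$.
\begin{enumerate}
\item[(a)] $\cC_{\mathrm{lin}}=\cC^*$.
\item[(b)] If $E\ge T$ or $K\le2$, then $\cC=\cC^*$.
\item[(c)] If $E<T$, then $\cC$ and $\cC^*$ contain the same triples with $\ell\le\ell_1$, and the same triples with $\ell\ge\ell_{K-1}$.
\end{enumerate}
\end{theorem}

Several consequences are worth recording.

\begin{observation}
We have $Z_0=r^{-K}$ and $Z_K=t^{-K}$. In both regimes, therefore, $D^*(0)=C_{\mathrm{ETPIR}}^{-1}$ and the last corner has download $\DT$. The case $\ell=0$ gives the capacity and the randomness threshold of~\cite{WSS}, for all schemes. Our scheme at that point is perfectly secret, while the converse tolerates leakage $o(L)$.
\end{observation}

\begin{observation}
Let $E<T$, and write $\rho_s=\frac END_s-\ell_s$, so that $\rho_0$ is the threshold of~\cite{WSS}. If the key rate $\rho$ lies in $[\rho_1,\rho_0]$, the least leakage of any scheme is
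\[
\ell=\frac{\rho_0-\rho}{1+\rho_0/K},
\]
and it is attained at rate $C_{\mathrm{ETPIR}}/(1-\ell/K)$ (see Section~\ref{sec:first}). Thus less information leaks than the amount of key that is missing. For linear schemes and all $\rho\in[0,\rho_0]$, the least leakage is found by interpolating the points $(\rho_s,\ell_s)$.
\end{observation}

\begin{observation}
When $E<T$, consecutive segments have different slopes. Indeed,
\[
\frac{Z_{s-1}-Z_s}{\Lambda_s-\Lambda_{s-1}}=\frac{\beta-\alpha}{\alpha}\sum_{i\ge0}\beta^i\binom K{s+i}\Big/\binom Ks
\]
is strictly decreasing in $s$, and \eqref{eq:corners} is an invertible projective transformation of $(\Lambda_s,Z_s)$. The function $D^*$ is convex because $\cC_{\mathrm{lin}}$ is convex. So for $K\ge2$ and $0<\ell<\ell_K$, it is strictly suboptimal to split the messages between the schemes of~\cite{WSS} and~\cite{SJ18}. For $K=3$, $N=3$, $T=2$, $E=1$, the corners are as follows.
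\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$s$&0&1&2&3\\ \hline
leakage $\ell_s$&$0$&$1/3$&$9/14$&$19/27$\\
randomness $\rho_s$&$7/8$&$4/9$&$1/14$&$0$\\
rate $1/D_s$&$8/21$&$3/7$&$7/15$&$9/19$\\ \hline
\end{tabular}
\end{center}
\end{observation}

\begin{observation}
When $E\ge T$, the capacity \eqref{eq:WSS} depends on neither $K$ nor $T$. This persists up to $\ell=\frac{E-T}{N-T}$, where $D^*(\ell)=\frac{N(1-\ell)}{N-E}$. Both parameters reappear beyond that point.
\end{observation}

\begin{observation}
The only case left open is that of nonlinear schemes with $E<T$, $K\ge3$ and $\ell_1<\ell<\ell_{K-1}$. Such schemes still need $D\ge\DT$, so they could improve on $D^*(\ell)$ by at most $\frac N{N-T}(T/N)^K$.
\end{observation}

\section{Achievability when $E<T$}\label{sec:ach}

If independent schemes are run on disjoint parts of the messages, their unnormalized costs add. It therefore suffices to achieve each corner with $\rho=\frac END-\ell$. We give schemes of fixed length with $P_e\le 1/(q-1)$ over every sufficiently large field. A linear scheme over $\F_{q^m}$ is also a linear scheme over $\F_q$, with messages $m$ times longer and the same costs. Letting $m\to\infty$ gives $L\to\infty$ and $P_e\to0$ over any base field.

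\subsection{Elemental case $K=2$, $N=3$, $T=2$, $E=1$, $s=1$}

Let $L=5$, let $S$ be a single symbol, and suppose that $W_1$ is desired. The user draws independent uniformly random linear forms $a_1,\dots,a_6$ in $W_1$ and $b_0,\dots,b_3$ in $W_2$, and requests the following symbols.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Server 1&Server 2&Server 3\\ \hline
$a_1$&$a_2$&$a_3$\\
$b_1$&$b_2$&$b_3$\\
$a_4+(b_2+b_0)+S$&$a_5+(b_3+b_0)+S$&$a_6+(b_1+b_0)+S$\\ \hline
\end{tabular}
\end{center}
Any two servers see four independent uniform forms in each message, so the scheme is private. The user computes $a_1$, $a_2$, $a_3$, $a_5-a_4$ and $a_6-a_4$. These determine $W_1$ with probability tending to one as $q$ grows. One tapped link reveals at most two symbols. Hence $(D,\rho,\ell)=(9/5,1/5,2/5)$ is achievable. The unmasked layer supplies the side information for the masked layer, which cannot happen when two separate schemes are used.

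\subsection{General parameters $K,N,T,E,s$}

\subsubsection{Structure of the answers}
Fix $s\in[0:K]$. Put $e_j=0$ for $j\le s$ and $e_j=E$ for $j>s$. Scale the numbers $x^{(s)}_j$ by a common factor to obtain positive integers $x_0,\dots,x_K$. They satisfy
\begin{equation}\label{eq:balance}
(T-e_j)x_j=(N-T)x_{j-1},\qquad j\in[1:K].
\end{equation}
The message length is
\begin{equation}\label{eq:L}
L=\sum_{j=1}^K\binom{K-1}{j-1}(N-e_j)x_j=(N-T)\sum_{j=0}^K\binom Kjx_j .
\end{equation}
The second equality uses $(N-e_j)x_j=(N-T)(x_j+x_{j-1})$ and Pascal's rule.

A vector in $\F_q^{Nx_j}$ is viewed as $x_j$ symbols for each server. Let $\cZ_j\subseteq\F_q^{Nx_j}$ be the direct sum of $x_j$ copies of an $[N,e_j]$ Reed--Solomon code laid across the servers. In particular $\cZ_j=0$ for $j\le s$. For every nonempty $\cK\subseteq[1:K]$, with $j=|\cK|$, the servers jointly return
\begin{equation}
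A_{\cK}=\sum_{k\in\cK}\bB_{\cK,k}W_k+S_{\cK}\ \in\F_q^{Nx_j}.
\end{equation}
The vectors $S_{\cK}$ are independent and uniform on $\cZ_j$, and together they form the key. The query to a server consists of its own rows of the matrices $\bB_{\cK,k}$.

\subsubsection{Design of the queries}

\begin{lemma}\label{lem:M}
Let $j\in[1:K-1]$ and $q>\binom NT(N-T)x_j$. There is a linear map $\bM_j:\F_q^{Nx_j}\to\F_q^{Nx_{j+1}}$ that vanishes on $\cZ_j$ and such that, for every $\cT$, the map
\[
\F_q^{Nx_j}\times\cZ_{j+1}\to\F_q^{Tx_j}\times\F_q^{Tx_{j+1}},\qquad
(a,b)\mapsto\big(a_{\cT},(\bM_ja+b)_{\cT}\big)
\]
is surjective.
\end{lemma}

\begin{proof}
Fix $\cT$ and let $O=\{a:a_{\cT}=0\}$. It suffices that $a\mapsto(\bM_ja)_{\cT}$ induces a bijection from $O$ to $\F_q^{Tx_{j+1}}/(\cZ_{j+1})_{\cT}$. These spaces have dimensions $(N-T)x_j$ and $(T-e_{j+1})x_{j+1}$, which agree by \eqref{eq:balance}.

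Since $e_j<T$, we have $O\cap\cZ_j=0$. So a map vanishing on $\cZ_j$ can be prescribed freely on $O$. The determinant of the induced map is therefore a nonzero polynomial of degree $(N-T)x_j$ on the space of such maps. The product over all $\cT$ has degree less than $q$, so it is nonzero at some point.
\end{proof}

Suppose that $W_\theta$ is desired. If $k=\theta$ or $\theta\notin\cK$, the user draws $\bB_{\cK,k}$ uniformly. The remaining matrices are
\begin{equation}\label{eq:align}
\bB_{\cK\cup\{\theta\},k}=\bM_{|\cK|}\bB_{\cK,k}+\bR_{\cK,k},\qquad k\in\cK,\ \theta\notin\cK,
\end{equation}
where the columns of $\bR_{\cK,k}$ are uniform on $\cZ_{|\cK|+1}$. All random choices are independent.

\medskip\noindent\textbf{$T$-privacy:}
Apply Lemma~\ref{lem:M} to each column of each pair $(\bB_{\cK,k},\bR_{\cK,k})$. All coefficients seen by $T$ servers are independent and uniform, whatever $\theta$ is.

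\medskip\noindent\textbf{Correctness:}
Let $\cK$ be nonempty, with $\theta\notin\cK$ and $j=|\cK|$. By \eqref{eq:align} and $\bM_jS_{\cK}=0$,
\[
A_{\cK\cup\{\theta\}}-\bM_jA_{\cK}\equiv\bB_{\cK\cup\{\theta\},\theta}W_\theta\pmod{\cZ_{j+1}}.
\]
Also $A_{\{\theta\}}\equiv\bB_{\{\theta\},\theta}W_\theta\pmod{\cZ_1}$. So every set of size $j$ that contains $\theta$ yields $(N-e_j)x_j$ independent uniformly random linear forms in $W_\theta$. By \eqref{eq:L} there are $L$ forms in all. They fail to be a basis with probability at most $\sum_{i\ge1}q^{-i}=1/(q-1)$.

\medskip\noindent\textbf{Costs:}
The download is $N\sum_{j\ge1}\binom Kjx_j$ symbols, and the key has $E\sum_{j>s}\binom Kjx_j$ symbols. At any $E$ servers, the noise symbols of the layers $j>s$ are independent and uniform. So at most $E\sum_{j=1}^s\binom Kjx_j$ symbols leak. Dividing by \eqref{eq:L} gives $(D_s,\frac END_s-\ell_s,\ell_s)$.

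\section{Achievability when $E\ge T$}

The scheme of Section~\ref{sec:ach} with $s=K$ uses no key and does not involve $E$. It has download $\DT$, spread evenly over the servers, so it achieves the third corner in \eqref{eq:corners2}.

For the other two corners we use the polynomial scheme of~\cite{WS17,WSS} with noise dimension $e\in\{E,T\}$. Let $L=N-e$, and choose distinct $\omega_1,\dots,\omega_N\in\F_q$. Let $\mathbf{1}_{\theta,i}\in\F_q^{KL}$ select the $i$-th symbol of $W_\theta$. With independent uniform vectors $\mathbf{u}_i\in\F_q^{KL}$ and key symbols $S_i$, set
\[
Q_n=\sum_{i=0}^{e-1}\omega_n^i\mathbf{u}_i+\sum_{i=1}^{L}\omega_n^{e+i-1}\mathbf{1}_{\theta,i},\qquad
A_n=\langle Q_n,W\rangle+\sum_{i=0}^{e-1}\omega_n^iS_i .
\]
Any $e\ge T$ queries are jointly uniform. The answers are the values of a polynomial of degree less than $N$ whose top $L$ coefficients form $W_\theta$. Given $W$ and the queries, any $E$ answers have entropy $e$, so they leak at most $E-e$ symbols. This achieves
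\[
(D,\rho,\ell)=\Big(\frac N{N-e},\frac e{N-e},\frac{E-e}{N-e}\Big).
\]
Hence $\cC^*\subseteq\cC_{\mathrm{lin}}$ in both regimes.

\section{Converse when $E<T$}

We begin with facts that hold for all $E$ and $T$. Let $\varphi$ be a submodular function of a set of servers, with $\varphi(\emptyset)=0$, and let $\bar\varphi(n)$ be its average over the sets of size $n$. Averaging the submodular inequality shows that $\bar\varphi$ is concave, as in the proof of Han's inequality~\cite{CT}. Hence $\bar\varphi(n)/n$ is nonincreasing, and if $E<T$ then
\begin{equation}\label{eq:han}
\bar\varphi(N)\le\bar\varphi(T)+\beta\big(\bar\varphi(T)-\bar\varphi(E)\big).
\end{equation}
For supermodular $\varphi$, both conclusions are reversed.

Consider a scheme with costs $(D,\rho,\ell)$, taken from a sequence with bounded costs, $L\to\infty$ and $P_e\to0$. Fano's inequality gives
\begin{equation}\label{eq:fano}
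I(W_k;A^{[k]}_{[1:N]}\mid Q^{[k]})\ge L':=(1-P_e)L-1=(1-o(1))L.
\end{equation}
For $m\in[0:K-1]$, let $h_m(n)$ be the average of
\begin{equation}\label{eq:h}
\frac1LH(A^{[k]}_{\cN}\mid W_{\cM},Q^{[k]})
\end{equation}
over all $|\cN|=n$, $|\cM|=m$ and $k\notin\cM$. Define $h_K(n)$ in the same way, with $\cM=[1:K]$ and $k$ averaged over $[1:K]$. Each $h_m$ is concave and nondecreasing. Put
\[
u=h_0(E)/E .
\]

\begin{lemma}\label{lem:basic}
We have $D\ge Nu$ and $\rho\ge h_K(E)\ge Eu-\ell$. Moreover,
\begin{align}
h_m(N)&\ge1+h_{m+1}(T)-o(1),\qquad m\in[0:K-1],\label{eq:step}\\
h_{K-1}(N)&\ge1+h_K(N)-o(1).\label{eq:laststep}
\end{align}
\end{lemma}

\begin{proof}
The queries are independent of $(W,S)$. So \eqref{eq:h} is unchanged if $Q^{[k]}$ is replaced by $Q^{[k]}_{\cN}$, and by privacy it does not depend on $k$ when $|\cN|\le T$.

Now $D\ge Nh_0(1)\ge Nu$. Given $W$ and the queries, the answers are functions of $S$, so $h_K(E)\le\rho$. The difference $h_0(E)-h_K(E)$ is an average leakage, so it is at most $\ell$. Finally, for $k\notin\cM$, independence of the messages and \eqref{eq:fano} give
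\[
H(A^{[k]}_{[1:N]}\mid W_{\cM},Q^{[k]})\ge L'+H(A^{[k]}_{[1:N]}\mid W_{\cM\cup\{k\}},Q^{[k]}).
\]
Averaging with $|\cM|=K-1$ gives \eqref{eq:laststep}. Keeping only $T$ answers on the right before averaging gives \eqref{eq:step}.
\end{proof}

By Lemma~\ref{lem:basic} and the continuity of $D^*$, both inequalities defining $\cC^*$ follow from the single bound
\begin{equation}\label{eq:goal}
Nu\ge D^*(\ell)-o(1).
\end{equation}

\subsection{The proof for $\ell\le\ell_1$, all schemes}\label{sec:first}

Let $d_m=h_m(T)-h_m(E)\ge0$ and $\mu_m=h_m(E)-h_{m+1}(E)$. By \eqref{eq:han}, $h_m(N)\le h_m(E)+d_m/r$. So \eqref{eq:step} gives
\[
d_m/r\ge1-\mu_m+d_{m+1}-o(1).
\]
Iterating, and using $d_0\le(T-E)u$, we obtain
\[
(N-E)u\ge\sum_{m=0}^{K-1}r^m(1-\mu_m)-o(1).
\]

Since $E<T$, the law of $(W,A_{\cE},Q_{\cE})$ does not depend on the desired index. The number $L\mu_m$ is the average over $\cE$, $|\cM|=m$ and $k\notin\cM$ of
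\[
I(W_k;A_{\cE}\mid W_{\cM},Q_{\cE})=I(W_k;A_{\cE},W_{\cM}\mid Q_{\cE}).
\]
Hence $\mu_m$ is nondecreasing in $m$. Also $\sum_m\mu_m\le\ell$, and $r^m$ is decreasing. Chebyshev's sum inequality gives $\sum_m r^m\mu_m\le\frac\ell K\sum_m r^m$. Therefore
\begin{equation}\label{eq:first}
Nu\ge D_0\,(1-\ell/K)-o(1).
\end{equation}

This line passes through corner $0$. For corner $1$, note that $Z_1=1+\frac{T-E}T(Z_0-1)$ and $\ell_1/K=E/(TZ_1)$. Thus $1-\ell_1/K=\frac{T-E}{T}Z_0/Z_1$, and
\[
D_0(1-\ell_1/K)=\frac N{N-T}\cdot\frac{T-E}T\cdot\frac{Z_0-1}{Z_1}=D_1 .
\]
So \eqref{eq:first} is \eqref{eq:goal} on the first segment.

\subsection{The proof for $\ell\ge\ell_{K-1}$, all schemes}\label{sec:last}

Concavity gives $Nu\ge h_0(N)$ and $h_{m+1}(T)\ge t\,h_{m+1}(N)$. Apply \eqref{eq:step} for $m\le K-2$, then \eqref{eq:laststep}, and then $h_K(N)\ge h_K(E)\ge(Eu-\ell)^+$. The result is
\begin{equation}\label{eq:last}
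Nu-t^{K-1}(Eu-\ell)^+\ge\DT-o(1).
\end{equation}
This derivation does not use $E<T$.

The left side increases in $u$ with slope at least $N-E$. So it suffices to check that it equals $\DT$ at $u=D^*(\ell)/N$. This is clear for $\ell\ge\ell_K$. At corner $K-1$, write $x=x^{(K-1)}_K$. Then
\[
Z_{K-1}=t^{-K}+\frac ETx,\qquad \rho_{K-1}=\frac{Ex}{(N-T)Z_{K-1}}.
\]
Hence $1/Z_{K-1}=t^K(1-\alpha\rho_{K-1})$, which gives $D_{K-1}=\DT+t^{K-1}\rho_{K-1}$. Equality on the whole last segment follows by linearity.

This proves Theorem~\ref{thm:main}(c), and hence part (b) when $E<T$ and $K\le2$.

\subsection{The proof for every $\ell$, linear schemes}\label{sec:lin}

Fix a realization of the queries in \eqref{eq:linear}. Let $\F$ be an extension of $\F_q$ containing distinct elements $\lambda_1,\dots,\lambda_K$. We work over $\F$, which does not change any rank.

Let $V_n$ be the space of row vectors indexed by the symbols of $A_n$. After deleting redundant rows, its dimension is bounded. Put $V_{\cN}=\bigoplus_{n\in\cN}V_n$, regarded as a subspace of $V_{[1:N]}$. A vector $c\in V_{[1:N]}$ describes a linear combination of answer symbols, in which $W_k$ has coefficient $p_k(c)=\sum_nc_n\bB_{n,k}$. Define
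\[
R_{\cN}=\Big\{c\in V_{\cN}:\sum_nc_n\bC_n=0\Big\},\qquad
R^0_{\cN}=R_{\cN}\cap\bigcap_{k=1}^K\ker p_k .
\]
These are the combinations in which the key cancels, and those that vanish identically. For the fixed queries,
\begin{equation}\label{eq:ranks}
H(A_{\cN})=\dim V_{\cN}-\dim R^0_{\cN},\qquad
I(W;A_{\cN})=\dim R_{\cN}-\dim R^0_{\cN}.
\end{equation}
For any subspace $Y$, the function $\cN\mapsto\dim(Y\cap V_{\cN})$ is supermodular. The same is true after extending scalars to $\F(z)$.

\subsubsection{Layers from interpolation}

For a subspace $R\subseteq R_{[1:N]}$ and $j\ge-1$, let
\begin{align*}
P_j(R)&=\{f\in R[z]:\ \deg f\le j,\ \ p_i(f(\lambda_i))=0\text{ for all }i\in[1:K]\},\\
P^k_j(R)&=\{f\in R[z]:\ \deg f\le j,\ \ p_i(f(\lambda_i))=0\text{ for all }i\ne k\}.
\end{align*}
If $c\in R$ involves only the messages in a set $\cK$, then $c\prod_{k\in\cK}(z-\lambda_k)$ lies in $P_{|\cK|}(R)$. So the degree plays the role of the layer number.

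Evaluation at $\lambda_k$ gives two subspaces of $R$:
\[
U^k_j(R)=\{f(\lambda_k):f\in P^k_j(R)\},\qquad
Y^k_j(R)=\{f(\lambda_k):f\in P_j(R)\}=U^k_j(R)\cap\ker p_k .
\]
Both grow with $j$ and with $R$. Both evaluation maps have kernel $(z-\lambda_k)P^k_{j-1}(R)$. Omitting $R$, we therefore have
\begin{equation}\label{eq:dims}
\dim U^k_j=\dim P^k_j-\dim P^k_{j-1},\qquad
\dim Y^k_j=\dim P_j-\dim P^k_{j-1}.
\end{equation}

In a layered scheme, a symbol of layer $i$ avoids $K-i$ messages. The next lemma is the substitute for this fact. Its proof counts the zeros of a determinant with multiplicity, a device also used for subspace designs~\cite{GK}. Choosing a basis in order of degree is in the spirit of~\cite{Forney}.

\begin{lemma}\label{lem:zeros}
Let $X_0\subseteq X_1\subseteq\cdots$ be $\F$-spaces of polynomial vectors, where the elements of $X_i$ have degree at most $i$. Let $g_i$ be the dimension of the $\F(z)$-span of $X_i$, and let $g_{-1}=0$. Then
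\[
\sum_{k=1}^K\dim\{f(\lambda_k):f\in X_j\}\ \ge\ Kg_j-\sum_{i=0}^ji\,(g_i-g_{i-1})\ =\ (K-j)g_j+\sum_{i=0}^{j-1}g_i .
\]
\end{lemma}

\begin{proof}
Choose $g_j$ vectors that are independent over $\F(z)$, taking $g_i-g_{i-1}$ of them from $X_i$ for each $i\le j$. They have a nonzero $g_j\times g_j$ minor, of degree at most $\sum_i i(g_i-g_{i-1})$. Suppose that their values at $\lambda_k$ have rank $n_k$. After constant column operations, $g_j-n_k$ of the vectors vanish at $\lambda_k$. So $(z-\lambda_k)^{g_j-n_k}$ divides the minor. Hence $\sum_k(g_j-n_k)\le\sum_i i(g_i-g_{i-1})$, which gives the inequality. The equality is summation by parts.
\end{proof}

We must also compare the spaces of all $N$ servers with those of $T$ servers. For $J\in[1:K]$, define weights $w_0,\dots,w_{J-1}$, depending on $J$, by
\[
w_j=\frac1{(j+1)(j+2)}\quad(j\le J-2),\qquad w_{J-1}=\frac1J .
\]
They satisfy
\begin{equation}\label{eq:tails}
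\sum_{j=i}^{J-1}w_j=\frac1{i+1},\qquad i\in[0:J-1].
\end{equation}

\begin{lemma}\label{lem:stable}
If $R'\subseteq R$, then for every $k$ and $J$,
\[
\sum_{j=0}^{J-1}w_j\big(\dim U^k_j(R)-\dim U^k_j(R')\big)\le\dim R-\dim R'.
\]
\end{lemma}

\begin{proof}
Both sides add along a chain of subspaces. So we may assume that $R'$ is the kernel of a nonzero linear functional $\chi$ on $R$. Applying $\chi$ to coefficients maps $P^k_j(R)$ onto a space $M_j$ of scalar polynomials of degree at most $j$, with kernel $P^k_j(R')$. By \eqref{eq:dims}, the $j$-th difference in the statement is
\[
\Delta_j=\dim M_j-\dim M_{j-1}.
\]
If $M_{J-1}=0$, the sum is zero. Otherwise let $i$ be the least index with $M_i\ne0$. We have $M_{j+1}\supseteq M_j+zM_j$, which is strictly larger than $M_j$ when $M_j\ne0$. So $\Delta_j=0$ for $j<i$, and $\Delta_j\ge1$ for $j\ge i$. Moreover,
\[
\sum_{j=i}^{J-1}(\Delta_j-1)=\dim M_{J-1}-(J-i)\le i .
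\]
By \eqref{eq:tails}, every $w_j$ with $j\ge i$ is at most $1/(i+1)$. Therefore
\[
\sum_jw_j\Delta_j=\sum_{j\ge i}w_j+\sum_{j\ge i}w_j(\Delta_j-1)\le\frac1{i+1}+\frac i{i+1}=1.\qedhere
\]
\end{proof}

\subsubsection{A recursion between the layers}

Now let the queries be random, and let $\cE\subset\cT$ be an independent uniformly random nested pair. Write $\Ex_k$ for expectation when $W_k$ is desired. By privacy, a quantity determined by $(\cE,\cT,Q_{\cT})$ has the same expectation for every $k$, and we then write $\Ex$.

Let $G_j$ be the $\F(z)$-span of $P_j(R_{\cT})$. Let $\pi$ be the coordinate projection from $V_{\cT}$ to $V_{\cT\setminus\cE}$. Define
\[
\Phi_j=\Ex\dim G_j,\qquad \Psi_j=\Ex\dim\pi(G_j),\qquad v=\frac1N\sum_{n=1}^N\Ex\dim V_n,
\]
where the first two dimensions are over $\F(z)$. The number $v$ is also independent of $k$. Finally, let
\[
\Sigma_J(\Psi)=\sum_{j=0}^{J-1}w_j\Big[(K-j)\Psi_j+\sum_{i=0}^{j-1}\Psi_i\Big].
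\]
This is a linear form in $\Psi_0,\dots,\Psi_{J-1}$. Its coefficients are nonnegative and sum to $K$.

\begin{lemma}\label{lem:rec}
For every $J\in[1:K]$,
\[
\Phi_J-\Phi_0\ge K\big(L'-(N-T)v\big)+\beta\,\Sigma_J(\Psi).
\]
\end{lemma}

\begin{proof}
We bound $a^k_j=\dim U^k_j(R_{\cT})-\dim Y^k_j(R_{\cT})$ from both sides.

\emph{Upper bound.} In this paragraph all spaces belong to $R_{\cT}$. By \eqref{eq:dims},
\[
a^k_j=\dim P^k_j-\dim P_j=(\dim P_{j+1}-\dim P_j)-\dim Y^k_{j+1}.
\]
The term in parentheses is the dimension of the space of coefficients of $z^{j+1}$ in $P_{j+1}$. Polynomial vectors with independent leading coefficients are independent over $\F(z)$, so this term is at most $\dim G_{j+1}$. Sum over $k$ and apply Lemma~\ref{lem:zeros} with $X_i=P_i$. This gives
\[
\sum_k\Ex a^k_j\le\sum_{i=1}^{j+1}i\,(\Phi_i-\Phi_{i-1}).
\]
By \eqref{eq:tails}, it follows that
\begin{equation}\label{eq:upper}
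\sum_{j=0}^{J-1}w_j\sum_k\Ex a^k_j\le\Phi_J-\Phi_0 .
\end{equation}

\emph{Lower bound.} Let $W_k$ be desired, and fix the queries. Write $U=U^k_j(R_{[1:N]})$ and $Y=Y^k_j(R_{[1:N]})$, so that $\dim U=\dim p_k(U)+\dim Y$.

The space $U$ contains $U^k_0(R_{[1:N]})$, which consists of the combinations that depend on $W_k$ alone. Hence, for the fixed queries,
\[
\dim p_k(U)\ge\dim U^k_0(R_{[1:N]})-\dim R^0_{[1:N]}=I(W_k;A_{[1:N]}).
\]
By \eqref{eq:fano}, $\Ex_k\dim p_k(U)\ge L'$.

Next apply the supermodular form of \eqref{eq:han} to $\cN\mapsto\dim(Y\cap V_{\cN})$. The difference $\dim(Y\cap V_{\cT})-\dim(Y\cap V_{\cE})$ equals $\dim\pi(Y\cap V_{\cT})$. Also $Y\cap V_{\cT}$ contains $Y^k_j(R_{\cT})$. Therefore
\[
\Ex_k\dim Y\ge\Ex\dim Y^k_j(R_{\cT})+\beta\,\Ex\dim\pi\big(Y^k_j(R_{\cT})\big).
\]
Combining the two estimates gives
\begin{equation}\label{eq:lower}
\Ex a^k_j\ge L'-\Ex_k\big[\dim U^k_j(R_{[1:N]})-\dim U^k_j(R_{\cT})\big]+\beta\,\Ex\dim\pi\big(Y^k_j(R_{\cT})\big).
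\end{equation}

Multiply \eqref{eq:lower} by $w_j$ and sum over $j$ and $k$. The first terms contribute $KL'$. The space $R_{\cT}$ is the kernel of the projection of $R_{[1:N]}$ to the other $N-T$ servers, so its expected codimension is at most $(N-T)v$. By Lemma~\ref{lem:stable}, the second terms subtract at most $K(N-T)v$. By Lemma~\ref{lem:zeros} with $X_i=\pi(P_i(R_{\cT}))$, the third terms contribute at least $\beta\Sigma_J(\Psi)$. Comparison with \eqref{eq:upper} finishes the proof.
\end{proof}

\subsubsection{Solving the recursion}

Let $\kappa=\frac1E\Ex\dim R^0_{\cE}$, which accounts for redundancy among the answers. By \eqref{eq:ranks},
\[
uL=v-\kappa,\qquad \Ex\dim R_{\cE}\le\ell L+E\kappa .
\]
Since $P_0(R_{\cT})=R^0_{\cT}$, supermodularity gives $\Phi_0\ge T\kappa$.

The difference $\Phi_j-\Psi_j$ is the expected dimension of the part of $G_j$ supported on $\cE$. By supermodularity on the subsets of $\cT$, it is at most $\frac ET\Phi_j$. That part of $G_j$ lies in the $\F(z)$-span of $R_{\cE}$, so the difference is also at most $\ell L+E\kappa$. Finally, $\Psi_K\le(T-E)v$.

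Normalize by setting
\[
\hat\Phi_j=\frac{\Phi_j-\Phi_0}{L'},\qquad
\hat\Psi_j=\frac{\Psi_j-(T-E)\kappa}{L'},\qquad
\hat u=\frac{uL}{L'},\qquad \hat\ell=\frac{\ell L}{L'} .
\]
Since $\beta(T-E)=N-T$, Lemma~\ref{lem:rec} and the bounds above give
\begin{align}
\hat\Phi_J&\ge K\big(1-(N-T)\hat u\big)+\beta\,\Sigma_J(\hat\Psi),&&J\in[1:K],\label{eq:A}\\
\hat\Psi_J&\ge\max\Big\{\frac{T-E}T\hat\Phi_J,\ \hat\Phi_J-\hat\ell\Big\},&&J\in[0:K],\label{eq:B}\\
\hat\Psi_K&\le(T-E)\hat u .\label{eq:C}
\end{align}

We compare this system with the layer sizes of Section~\ref{sec:ach}. Suppose that $\hat\ell\in[\ell_{s-1},\ell_s]$, and write $\hat\ell=(1-\tau)\ell_{s-1}+\tau\ell_s$. Put
\[
\xi_j=\frac1{N-T}\bigg((1-\tau)\frac{x^{(s-1)}_j}{Z_{s-1}}+\tau\frac{x^{(s)}_j}{Z_s}\bigg).
\]
If $\hat\ell>\ell_K$, use $s=K$ and $\tau=1$. By \eqref{eq:corners},
\[
u^*:=\sum_{j=1}^K\binom Kj\xi_j=\frac{D^*(\hat\ell)}N,\qquad (N-T)\xi_0=1-(N-T)u^* .
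\]
Define
\[
\Phi^*_J=(N-T)\sum_{j=1}^J\binom Kj\xi_{j-1},\qquad
\Psi^*_J=(T-E)\sum_{j=1}^J\binom Kj\xi_j .
\]
From $i\binom Ki=K\binom{K-1}{i-1}$ and $(K-i)\binom Ki=K\binom{K-1}i$, we get
\[
\sum_{i=1}^{j+1}i\,(\Phi^*_i-\Phi^*_{i-1})=K(N-T)\xi_0+\beta\sum_{i=1}^j(K-i)(\Psi^*_i-\Psi^*_{i-1}).
\]
Summing with the weights $w_j$ gives
\begin{equation}\label{eq:Astar}
\Phi^*_J=K\big(1-(N-T)u^*\big)+\beta\,\Sigma_J(\Psi^*).
\end{equation}

By \eqref{eq:balance}, at each corner the quantity $(N-T)x_{j-1}-(T-E)x_j$ equals $Ex_j$ in an unmasked layer and $0$ in a masked layer. Consequently,
\begin{equation}\label{eq:Bstar}
\Psi^*_J=\frac{T-E}T\Phi^*_J\quad(J<s),\qquad
\Psi^*_J=\Phi^*_J-\hat\ell\quad(J\ge s).
\end{equation}
If $\hat\ell>\ell_K$, the first identity holds for every $J$, and we use it in place of the second.

Suppose that $\hat u<u^*$. We show by induction that $\hat\Psi_J\ge\Psi^*_J$. For $J=0$, \eqref{eq:B} gives $\hat\Psi_0\ge0=\Psi^*_0$. If the claim holds below $J$, then \eqref{eq:A} and \eqref{eq:Astar} give $\hat\Phi_J\ge\Phi^*_J$. Then \eqref{eq:B} and \eqref{eq:Bstar} give $\hat\Psi_J\ge\Psi^*_J$. At $J=K$, \eqref{eq:C} yields
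\[
(T-E)\hat u\ge\hat\Psi_K\ge\Psi^*_K=(T-E)u^*,
\]
a contradiction. Hence $N\hat u\ge D^*(\hat\ell)$. Since $L'/L\to1$, this is \eqref{eq:goal}. Theorem~\ref{thm:main}(a) follows for $E<T$.

\section{Converse when $E\ge T$}

Lemma~\ref{lem:basic} still applies, so it suffices to prove \eqref{eq:goal}. Linearity is not assumed in this section.

\subsection{The proof for $\ell\le\frac{E-T}{N-T}$}

For every $k$ and $\cE$, \eqref{eq:fano} gives
\[
L'\le I(W_k;A^{[k]}_{\cE}\mid Q^{[k]})+H(A^{[k]}_{[1:N]}\mid A^{[k]}_{\cE},Q^{[k]}).
\]
The first term on the right is at most $\ell L$. Averaging and concavity give
\[
1-o(1)\le\ell+h_0(N)-h_0(E)\le\ell+(N-E)u .
\]
Thus $Nu\ge\frac{N(1-\ell)}{N-E}-o(1)$. This line passes through the first two corners in \eqref{eq:corners2}.

\subsection{The proof for $\ell\ge\frac{E-T}{N-T}$}

We use \eqref{eq:last}, which holds for every $E$. At the second corner, $\frac END-\ell=\frac T{N-T}$, and
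\[
\frac N{N-T}-t^{K-1}\frac T{N-T}=\DT .
\]
From the third corner on, $D^*(\ell)=\DT$ and $\frac END^*(\ell)\le\ell$. So the left side of \eqref{eq:last} equals $\DT$ at $u=D^*(\ell)/N$ throughout this range, and \eqref{eq:goal} follows as in Section~\ref{sec:last}. This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions}

The capacity and the randomness threshold of ETPIR form one endpoint of a tradeoff between download, common randomness and leakage. For $E,T<N$, we determined this tradeoff completely for linear schemes. We determined it for all schemes when $E\ge T$ or $K\le2$, and on its first and last segments otherwise.

It remains to decide whether $\cC=\cC_{\mathrm{lin}}$ when $E<T$ and $K\ge3$. The smallest undecided case is $K=N=3$, $T=2$, $E=1$ with $1/3<\ell<9/14$. The argument of Section~\ref{sec:lin} extracts combinations of answers that are free of a given message, and we know no counterpart of this step for nonlinear answers. It would also be natural to try the interpolation method on other PIR problems whose best known schemes are layered, such as the wiretap model of~\cite{BU}.

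\end{document}
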